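\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\hF}{\widehat F}
\newcommand{\hG}{\widehat G}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hpsi}{\widehat\psi}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{A Short Proof of the Asymptotic Optimality of Sequential
Confidence Intervals for the Gini Index Under Complex Household Survey Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shivam, Chattopadhyay and Hazra (arXiv:2602.21579) obtained asymptotic
first-order efficiency and asymptotic consistency for a purely sequential and a
two-stage confidence interval for the Gini index, under a survey design with
strata, clusters and sub-strata. We give a short, self-contained proof of both
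properties. The error of the sample Gini index splits exactly into a linear term
and a squared $L^2$ distance, and Wald's identities control both parts directly
at the stopping time. The proof needs no asymptotic theory of quantiles or
U-statistics, no maximal inequality and no uniform continuity in probability.
Its only moment condition is a finite variance.
\end{abstract}

\section{Introduction}\label{S1}

The Gini index is the usual summary of income inequality, and a survey that
estimates it should reach a stated precision with as little field work as
possible. Let the income $X\ge0$ have distribution function $F$, mean $\mu>0$ and
quantile function $z$. The index is
\begin{equation}\label{gini}
G_X=G(F)=1-\frac2\mu\int_0^1\!\int_0^p z(u)\,du\,dp .
\end{equation}
The sample size needed for a confidence interval of given width depends on an
unknown variance, so it has to be chosen from the data.

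\citet{CR} treated this problem for a mean, and \citet{Sproule} for a U-statistic
with a square integrable kernel. For the Gini index under simple random sampling,
\citet{CD} proved efficiency and consistency by means of U-statistics, reverse
submartingales and the uniform continuity in probability of \citet{Anscombe}. The
arXiv version of their efficiency theorem assumes a fourth moment and a negative
moment of order greater than four. For stratified cluster samples, \citet{Bh} gave
the fixed-sample limit theory, and \citet{Darku} proposed purely sequential and
two-stage procedures.

The closest work is \citet{SCH}, who added sub-stratification and obtained
efficiency and consistency of both procedures (their Theorems 1 and 2). Their
argument rests on eleven lemmas, whose proofs are deferred to a supplement. These
include a Bahadur representation of the sample quantiles, and uniform continuity
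in probability of the mean, the quantiles and the integrated quantiles. It also
uses Bhattacharya's central limit theorem and a maximal inequality.

\subsection{Contribution of this article}

We prove both theorems of \citet{SCH}, for the same estimators and stopping rules,
from the strong law and the central limit theorem for i.i.d.\ real variables.
Three observations make the proof short.
\begin{enumerate}
\item The product $\mu G(F)=\int F(1-F)\,dx$ is quadratic in $F$. Its expansion
therefore ends with the remainder $\int(\hF_n-F)^2dx$, and quantiles never enter.
\item The variance estimator is at most a constant times $n$, however small the
sample mean is. A small sample mean is exponentially unlikely, so no negative
moment is needed.
\item Efficiency says that the final size $\tau$ and the optimal size $C$ satisfy
$E|\tau-C|=o(C)$. For centred sums, Wald's second identity makes the mean square
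cost of replacing $\tau$ by $C$ proportional to this same quantity. It also bounds
the remainder, so consistency follows from efficiency.
\end{enumerate}

The tools are classical; what we contribute is their combination. The quadratic
formula is in \citet{Dorfman}. Expanding in $\hF_n-F$ is the differential method
for L-statistics \citep{Boos}, and our exact expansion rearranges the identity
between the Cram\'er and energy distances \citep[see][]{SR}. Bounding a stopping
time through its defining inequality and Wald's identity goes back to \citet{CR}.
Comparing a randomly indexed sum with a fixed one is the idea of \citet{Anscombe}
and \citet{Renyi}. For Wald's second identity see \citet{CRT}, and for lower tails
of non-negative sums see \citet{Maurer}. We prove the forms that we use.

Section~\ref{S2} describes the design, the estimators and the assumptions.
Section~\ref{S3} recalls the procedures, and Section~\ref{S4} states the theorems.
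Section~\ref{S5} discusses two conventions of the model, and Section~\ref{S6}
concludes. The whole proof is in the Appendix.

\section{Complex survey design and estimator of Gini index}\label{S2}

There are $S$ strata. Stratum $s$ has $H_s$ clusters and a share $\pi_s>0$ of all
households. Put $H=\sum_sH_s$ and $a_s=H_s/H$. From stratum $s$ one draws $n_s$
clusters with replacement, with probability proportional to size. The design
prescribes $n_s=a_sn$. Since sample sizes are integers, we fix any rounding of this
rule, that is, non-random non-decreasing sequences $n_s=n_s(n)$ with
\begin{equation}\label{alloc}
\textstyle\sum_s n_s=n,\qquad n_s=a_sn+O(1).
\end{equation}
Estimates are computed only when every $n_s\ge2$.

The $i$th cluster drawn from stratum $s$ has two sub-strata, with $M_{si1}$ and
$M_{si2}$ households. A simple random sample of $k$ households from sub-stratum $b$
gives incomes $x_{sib1},\dots,x_{sibk}$. We record the cluster as one random
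distribution function $F_{si}$, with mean $Y_{si}$:
\[
F_{si}(x)=\sum_{b=1}^2\sum_{h=1}^k\frac{M_{sib}}{k(M_{si1}+M_{si2})}\,
\mathbf 1(x_{sibh}\le x),\qquad Y_{si}=\int x\,dF_{si}(x).
\]
In every sample, the design weights of a cluster add up to $1/n_s$ times the number
of households in its stratum. The weighted estimators of $F$ and $\mu$ are
therefore
\[
\hF_n=\sum_{s=1}^S\frac{\pi_s}{n_s}\sum_{i=1}^{n_s}F_{si},\qquad
\hmu_n=\sum_{s=1}^S\frac{\pi_s}{n_s}\sum_{i=1}^{n_s}Y_{si}.
\]
\citet{SCH} give two forms of the Gini estimator, the Lorenz form $G(\hF_n)$ and
\begin{equation}\label{Ghat}
\hG_n=1-\frac2{\hmu_n}\int x\{1-\hF_n(x)\}\,d\hF_n(x).
\end{equation}
These differ slightly. Our theorems and proofs apply with either one as $\hG_n$.

Their variance estimator, which follows \citet{BK}, is
$V_n^2=n\sum_s\frac{n_s}{n_s-1}\sum_i(u_{si}-\bar u_s)^2$. Here $\bar u_s$ is the
stratum average of $u_{si}=(\pi_s/n_s)\widehat Z_{si}$, where
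$\widehat Z_{si}=\int\hpsi_n\,dF_{si}$ and
\[
\hpsi_n(x)=\frac2{\hmu_n}\Big[x\hF_n(x)+\int_{[x,\infty)}y\,d\hF_n(y)
-\frac{\hG_n+1}2\,(x+\hmu_n)\Big].
\]
Let $J_n(x)$ be the jump of $\hF_n$ at $x$, and let $\widehat\sigma_s^2$ be the
sample variance of $\widehat Z_{s1},\dots,\widehat Z_{sn_s}$ with divisor $n_s-1$.
The first two terms in the bracket add up to $\int\max(x,y)\,d\hF_n(y)+xJ_n(x)$.
Since $2\max(x,y)=|x-y|+x+y$,
\begin{equation}\label{sample}
\hpsi_n(x)=\frac1{\hmu_n}\Big[\int|x-y|\,d\hF_n(y)-\hG_n(x+\hmu_n)+2xJ_n(x)\Big],
\qquad V_n^2=\sum_s\frac n{n_s}\pi_s^2\widehat\sigma_s^2 .
\end{equation}
The population counterparts are
\begin{equation}\label{pop}
\psi(x)=\frac1\mu\Big[\int|x-y|\,dF(y)-G_X(x+\mu)\Big],\qquad
\xi^2=\sum_s\frac{\pi_s^2\sigma_s^2}{a_s},
\end{equation}
where $Z_{si}=\int\psi\,dF_{si}$ and $\sigma_s^2=\Var Z_{s1}$.

\medskip
\noindent\textbf{Assumptions:}
\begin{itemize}
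\item[A1.] The $F_{si}$, $i\ge1$, $s\le S$, are independent, and identically
distributed within each stratum. The design is unbiased: $F=\sum_s\pi_sF_s$, where
$F_s=EF_{s1}$.
\item[A2.] $EY_{s1}^2<\infty$ for each $s$.
\item[A3.] $F$ is continuous.
\end{itemize}
In \citet{SCH}, A1 is given by the design together with AN8 and AN10, A2 follows
from the third moment condition AN6, and A3 follows from AN13. Households within a
cluster may be dependent in any way. By Jensen's inequality A2 holds whenever
$EX^2<\infty$, and A2 makes $\xi$ finite because $|Z_{si}|\le1+Y_{si}/\mu$. As in
that paper, $\xi>0$ is understood, since the optimal size below would otherwise be
zero. The proof of Theorem~\ref{T2} shows that $\xi^2$ is the asymptotic variance of
$\sqrt n\,\hG_n$, which is their definition of it.

For a level $1-\alpha$ and a width $\omega$, let $z_{\alpha/2}$ be the upper
$\alpha/2$ point of $N(0,1)$. The optimal number of clusters is
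\[
C=\lceil\lambda\xi^2\rceil,\qquad\text{where }\lambda=4z_{\alpha/2}^2/\omega^2 .
\]
As $\omega\to0$, the numbers $a_s,\pi_s$ and the laws of the clusters stay fixed.
The letter $c$ denotes positive finite constants that may change from line to line
and do not depend on $n$, $\omega$ or the sample.

\section{Sequential Procedures}\label{S3}

Fix $\delta>0$. Both procedures start with a pilot sample of
$m=\sum_s\max\{2,\lceil a_s\lambda^{1/(1+\delta)}\rceil\}$ clusters. We use only
that $m\to\infty$ and $m/\lambda\to0$ as $\omega\to0$. The rounding \eqref{alloc}
can be chosen to pass through all the vectors $(\lceil a_sx\rceil)_{s\le S}$, $x>0$,
which \citet{SCH} use for the pilot and for the second stage.

\subsection{Purely Sequential Procedure}

The data are inspected at the sizes $n=m,m+\ell,m+2\ell,\dots$, for a fixed batch
size $\ell\ge1$. The final size $N$ is the first of these for which
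\begin{equation}\label{N}
n\ge\lambda(V_n^2+n^{-\delta})\quad\text{and}\quad
n_s\ge a_s\lambda(V_n^2+n^{-\delta})\ \text{ for all }s.
\end{equation}
In view of \eqref{alloc},
\begin{equation}\label{continue}
n\le\lambda(V_n^2+n^{-\delta})+c\qquad\text{at every inspected size }n<N.
\end{equation}

\subsection{Two-Stage Procedure}

Here the pilot alone determines the final size,
\begin{equation}\label{Q}
Q=\max\{m,\lceil\lambda V_m^2\rceil\}.
\end{equation}
Rounding each $a_sQ$ up adds at most $S$ clusters, and the proof allows for this.

\section{Results}\label{S4}

\citet{SCH} cap both rules at $H$ and require the $H_s$ to be large enough. We let
$H$ depend on $\omega$ and ask only that
\begin{equation}\label{H}
\liminf_{\omega\to0}H/C\ge1 ,
\end{equation}
without which no rule capped at $H$ could have ratio to $C$ tending to one. Both
theorems hold for $N$ and $Q$ as defined above and, under \eqref{H}, for their capped
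versions $\min\{N,H\}$ and $\min\{Q,H\}$.

\begin{theorem}[Efficiency]\label{T1}
Under A1--A3, as $\omega\to0$,
\[
\text{(i)}\quad \frac NC\xrightarrow{a.s.}1\ \text{ and }\ E\Big(\frac NC\Big)\to1;
\qquad\quad
\text{(ii)}\quad \frac QC\xrightarrow{a.s.}1\ \text{ and }\ E\Big(\frac QC\Big)\to1 .
\]
\end{theorem}

\begin{theorem}[Consistency]\label{T2}
Under A1--A3, for $\tau=N$ and for $\tau=Q$, as $\omega\to0$,
\[
P\Big\{\hG_\tau-z_{\alpha/2}\frac{V_\tau}{\sqrt\tau}<G_X<
\hG_\tau+z_{\alpha/2}\frac{V_\tau}{\sqrt\tau}\Big\}\to1-\alpha .
\]
\end{theorem}

The proofs are in the Appendix. The original Theorem 1 also assumes that $EV_n^2$
exists, which is automatic by Lemma~\ref{L3}.

\section{Discussion on Allocation and Negative Incomes}\label{S5}

We have taken the allocation to be proportional and incomes to be non-negative. This
section shows that Theorem~\ref{T1} needs both conventions. It is not used in the
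proofs, and is best read after them.

\subsection{Allocation}

\citet{SCH} impose $n_s=a_sn$ in their design and $N_s=a_sN$ at stopping. They also
describe adding a fixed number $m'$ of clusters to each stratum that falls short in
\eqref{N}. For equal $a_s$ this is our rule with $\ell=Sm'$. For unequal $a_s$ the
additions must respect the design, as the following example shows.

Take $(a_1,a_2)=(1/4,3/4)$, put $v_s=\pi_s^2\sigma_s^2>0$, and add $m'$ clusters to
every short stratum regardless of \eqref{alloc}. The proof of Lemma~\ref{L2} still
gives $V_n^2\sim n(v_1/n_1+v_2/n_2)$. When a stratum first ceases to be short, $n$ is
at least of order $\lambda$ and $n_2-n_1=o(\lambda)$. Thus $V_n^2\sim2(v_1+v_2)$ at
that time, and $N_1\ge(\frac12+o(1))\lambda v_2$. At stopping,
$N_2\ge(\frac34+o(1))\lambda v_2(1+N_1/N_2)$, which forces $N_2\ge\lambda v_2$ for
small $\omega$. Since $C\sim\lambda(4v_1+4v_2/3)$, we get $\liminf N/C>1$ whenever
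$v_1<v_2/24$.

\subsection{Negative incomes}

Non-negativity is customary for the Gini index, but is not among the listed
assumptions of \citet{SCH}. Suppose that negative incomes are allowed, that $\mu>0$
and $\hmu_n\ne0$ a.s., and that $Y_{si}$ in A2 and in $T_n$ is replaced by
$\int|x|\,dF_{si}$. Then every conclusion except $E(Q/C)\to1$ remains true.

Indeed, Lemma~\ref{L1}(i) does not use the sign, and the error in (ii) is still
$O(1/n)$ a.s. In Lemma~\ref{L2}, apply Scheff\'e's lemma on each half-line and write
$1+|x|$ for $1+x$. This gives the almost sure limits. The proof of Theorem~\ref{T2}
applies to $\min\{\tau,2C\}$, which equals $\tau$ with probability tending to one.
For $E(N/C)$, call $n$ good if $\hmu_n\ge\mu/2$ and $\int|x|\,d\hF_n\le2E|X|$. Then
$V_n^2\le c(1+T_n/n)$ by \eqref{sample}. The number $B$ of other sizes has finite
mean, because averages of i.i.d.\ variables with finite variance satisfy
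$\sum_jP(|\bar\eta_j-E\eta_1|>\varepsilon)<\infty$ for all $\varepsilon>0$
\citep{HR}. Use \eqref{continue} at the last good inspected size, if any, before
$\tau=\min\{N,m+j\ell\}$. It gives $\tau\le c\{\lambda+B+(\lambda T_\tau)^{1/2}\}$.
By Lemma~\ref{L4}, $E\tau\le c\lambda$ uniformly in $j$, so $ET_N\le c\lambda$. The
same inequality with $\tau=N$ now shows that $N/\lambda$ is uniformly integrable.

The remaining conclusion can fail. Take $S=k=1$ and equal sub-strata, with incomes
$R_i+U_i$ and $R_i-U_i$ in cluster $i$. Here $U_i$ is bounded and continuous, and
$R_i$ is independent of it and uniform on $\{-1,\theta\}$. Choose an irrational
$\theta>1$ with $|j\theta-(m-j)|\le2^{-m}$ for infinitely many pairs of integers
$0<j<m$. Each $V_n$ is bounded, since $\hmu_n$ takes finitely many values, none of
them zero. For a large pair $(j,m)$, consider the event that exactly $j$ of
$R_1,\dots,R_m$ equal $\theta$, which has probability at least $2^{-m}$. On it
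$|\hmu_m|\le2^{-m}$, while the sample variance of the $R_i$ and $\hmu_m\hG_m$ are
bounded away from zero. (By Jensen's inequality, the mean difference of $\hF_m$ is at
least that of the $R_i$.) By \eqref{sample},
$\widehat Z_{1i}=-\hG_mR_i/\hmu_m+O(1/|\hmu_m|)$, so $V_m^2\ge16^m/c$ on this event.
Hence $E(Q/C)$ is unbounded for the rule \eqref{Q}.

\section{Concluding Remarks}\label{S6}

Once each cluster is recorded as a random distribution function, sub-stratification
plays no further part in the argument. The same proof therefore covers any number of
sub-strata, including the single one of \citet{Darku}. It requires no density,
compact parameter space, stochastic equicontinuity or moment above the second. The
procedures are unchanged, and we refer to \citet{SCH} for their numerical performance.

\section{Appendix}\label{App}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $U,U'$ be independent, with distribution functions $K,K'$ and finite means. Since
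$|U-U'|$ is the length of the interval between them,
\begin{equation}\label{layer}
E|U-U'|=\int\{K(1-K')+K'(1-K)\}\,dx .
\end{equation}
If $K=K'$ has mean $\mu_K$ and quantile function $z$, the double integral in
\eqref{gini} equals $\int_0^1(1-u)z(u)\,du=\frac12E\min(U,U')$. Hence
\begin{equation}\label{quad}
\mu_KG(K)=\mu_K-E\min(U,U')=\tfrac12E|U-U'|=\int K(1-K)\,dx .
\end{equation}
In particular $\int\psi\,dF=0$. Note also that $\hmu_n>0$ a.s., by A3.

\begin{lemma}\label{L1}
Almost surely, for all $n$,
\begin{itemize}
\item[(i)] $\displaystyle\hmu_n\{G(\hF_n)-G_X\}
=\mu\int\psi\,d\hF_n-\int(\hF_n-F)^2dx$;
\item[(ii)] $\sup_xJ_n(x)\le c/n$ and $0\le\hG_n-G(\hF_n)\le c/n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Integrate $(K-F)^2=\{K(1-F)+F(1-K)\}-F(1-F)-K(1-K)$ with $K=\hF_n$. By
\eqref{layer} and \eqref{quad},
\[
\int(\hF_n-F)^2dx=\iint|x-y|\,dF(y)\,d\hF_n(x)-\mu G_X-\hmu_nG(\hF_n).
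\]
By \eqref{pop}, the double integral is $\mu\int\psi\,d\hF_n+G_X(\hmu_n+\mu)$.

(ii) Different draws are independent and each $F_s$ is continuous, so almost surely
no income value occurs in two draws. Thus $J_n\le\max_s\pi_s/n_s\le c/n$. Moreover,
\[
\iint\min(x,y)\,d\hF_n(x)\,d\hF_n(y)=\int x\,[\,2\{1-\hF_n(x)\}+J_n(x)\,]\,d\hF_n(x).
\]
So \eqref{Ghat} and \eqref{quad} give
$\hG_n-G(\hF_n)=\hmu_n^{-1}\int xJ_n(x)\,d\hF_n(x)\in[0,c/n]$.
\end{proof}

\begin{lemma}\label{L2}
Almost surely, $\hmu_n\to\mu$ and $V_n^2\to\xi^2$ as $n\to\infty$.
\end{lemma}

\begin{proof}
All limits here are almost sure. The strong law in each stratum gives $\hmu_n\to\mu$,
and $\hF_n(x)\to F(x)$ for rational $x$, hence for all $x$ by monotonicity and A3.
The non-negative functions $1-\hF_n$ and $1-F$ have integrals $\hmu_n$ and $\mu$ over
$[0,\infty)$. So $d_n=\int|\hF_n-F|\,dx\to0$ by Scheff\'e's lemma. By \eqref{quad},
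and by \eqref{layer} with $U'=x$,
\[
|\hmu_nG(\hF_n)-\mu G_X|\le d_n,\qquad
\sup_x\Big|\int|x-y|\,d(\hF_n-F)(y)\Big|\le d_n .
\]
With Lemma~\ref{L1}(ii) this gives $\hG_n\to G_X$. Comparing \eqref{sample} with
\eqref{pop} term by term, we get $|\hpsi_n(x)-\psi(x)|\le\varepsilon_n(1+x)$ for all
$x\ge0$, where $\varepsilon_n\to0$. Hence
$|\widehat Z_{si}-Z_{si}|\le\varepsilon_n(1+Y_{si})$.

The sample standard deviation is a seminorm. So $\widehat\sigma_s$ differs from the
sample standard deviation of $Z_{s1},\dots,Z_{sn_s}$ by at most
\[
\varepsilon_n\Big\{\frac1{n_s-1}\sum_{i\le n_s}(1+Y_{si})^2\Big\}^{1/2}.
\]
By A2 and the strong law, this bound tends to $0$ and that standard deviation tends
to $\sigma_s$. Since $n/n_s\to1/a_s$, the result follows.
\end{proof}

\begin{lemma}\label{L3}
Let $T_n=\sum_s\sum_{i\le n_s}Y_{si}^2$. There is a random variable $L\ge1$ with
$EL^2<\infty$ such that $V_n^2\le c(L+T_n/n)$ for all $n$.
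\end{lemma}

\begin{proof}
Since $0\le\hG_n\le1$, \eqref{sample} gives $|\hpsi_n(x)|\le3(1+x/\hmu_n)$, and so
\[
V_n^2\le c\Big(1+\frac{T_n}{n\hmu_n^2}\Big).
\]
As $T_n\le(\sum_{s,i}Y_{si})^2\le c\,n^2\hmu_n^2$, we always have $V_n^2\le cn$. Let
$L$ be the supremum of the $n$ with $\hmu_n<\mu/2$, or $1$ if there are none. Then
$V_n^2\le cL$ for $n\le L$, and $V_n^2\le c(1+T_n/n)$ for $n>L$.

For $\theta>0$, independence and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$Ee^{-\theta n\hmu_n}\le e^{-\theta n\mu+c\theta^2n}$. By Markov's inequality,
$P(\hmu_n<\mu/2)\le e^{-n(\theta\mu/2-c\theta^2)}$, which decays geometrically for a
small fixed $\theta$. Therefore $EL^2\le1+\sum_nn^2P(\hmu_n<\mu/2)<\infty$.
\end{proof}

Call $\tau$ a stopping time if, for each $n$, the event $\{\tau\le n\}$ is determined
by the sample of size $n$. Write $\tau_s=n_s(\tau)$. Both $N$ and $Q$ are stopping
times, and so are their minima with constants.

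\begin{lemma}[Wald's identities]\label{L4}
Let $\tau$ be a stopping time with $E\tau<\infty$. Then $ET_\tau\le cE\tau$. If
$\eta_i=g(F_{si})$ has mean zero and finite variance, then for every integer $r\ge0$,
\begin{equation}\label{wald}
E\Big(\sum_{i\le\tau_s}\eta_i-\sum_{i\le r}\eta_i\Big)^2=E\eta_1^2\;E|\tau_s-r| .
\end{equation}
\end{lemma}

\begin{proof}
The event $\{i\le\tau_s\}$ is determined by $F_{s1},\dots,F_{s,i-1}$ and the other
strata, and these are independent of $F_{si}$. Hence
$ET_\tau=\sum_{s,i}P(i\le\tau_s)EY_{s1}^2\le cE\tau$. For the same reason the
variables $e_i\eta_i$, with $e_i=\mathbf 1(i\le\tau_s)-\mathbf 1(i\le r)$, are
orthogonal and have second moments $Ee_i^2\,E\eta_1^2$. Their sum is the difference
in \eqref{wald}, and $\sum_ie_i^2=|\tau_s-r|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T1}}]
Take $\lambda\ge1$, and recall that $C/\lambda\to\xi^2$. We show that $N/C$ and $Q/C$
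tend to $1$ almost surely and are uniformly integrable. Under \eqref{H}, capping
preserves both properties. For each of the rules $\tau$, they imply
\begin{equation}\label{L1conv}
E|\tau-C|=o(C),
\end{equation}
and in particular $E(\tau/C)\to1$.

(i) By Lemma~\ref{L2}, $N$ is finite a.s. Also $N\ge m\to\infty$ and
$N\ge\lambda V_N^2$. Since $m=o(\lambda)$, almost surely $N>m$ for all small $\omega$,
and then \eqref{continue} gives
\[
\lambda V_N^2\le N\le\lambda\{V_{N-\ell}^2+(N-\ell)^{-\delta}\}+c .
\]
So $N/C\to1$ a.s.\ by Lemma~\ref{L2}.

Every inspected size $n\le N$ satisfies $n\le c\lambda(L+T_n/n)$. For $n=m$ this
holds because $m\le c\lambda$. For $n>m$ it follows from \eqref{continue} and
Lemma~\ref{L3} at the size $n-\ell$. Multiplying by $n$ and using
$c\lambda Ln\le\frac12n^2+\frac12c^2\lambda^2L^2$, we get
\[
(n/\lambda)^2\le c\,(L^2+T_n/\lambda).
\]
Put $n=\tau=\min\{N,m+j\ell\}$ and take expectations. By Lemma~\ref{L4}, the finite
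number $y=E(\tau/\lambda)^2$ satisfies $y\le c(1+E\tau/\lambda)\le c(1+\sqrt y)$, with
$c$ independent of $j$. Hence $y\le c$. Letting $j\to\infty$ gives
$E(N/\lambda)^2\le c$, so $N/C$ is uniformly integrable.

(ii) We have $\lambda V_m^2\le Q\le\lambda V_m^2+m+c$, so $Q/C\to1$ a.s.\ by
Lemma~\ref{L2}. By Lemma~\ref{L3}, $Q/C\le c(L+T_m/m)$. The right side is uniformly
integrable, because $T_m/m$ is an average of the variables $Y_{si}^2$, which are
integrable and have at most $S$ different laws.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T2}}]
Let $\tau$ be any of the rules, and put $C_s=n_s(C)$. By Theorem~\ref{T1},
\eqref{alloc} and \eqref{L1conv}, we have $\tau_s/C\to a_s$ a.s.\ and
$E|\tau_s-C_s|=o(C)$. We apply \eqref{wald} to each term of Lemma~\ref{L1}(i).

\emph{The linear term.} Put $\eta_{si}=Z_{si}-EZ_{s1}$. By \eqref{wald} with $r=C_s$,
the sums $\sum_{i\le\tau_s}\eta_{si}$ and $\sum_{i\le C_s}\eta_{si}$ differ by
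$o_P(\sqrt C)$. Since $\sum_s\pi_sEZ_{s1}=\int\psi\,dF=0$,
\[
\sqrt\tau\int\psi\,d\hF_\tau
=\sum_s\frac{\pi_s\sqrt\tau}{\tau_s}\sum_{i\le\tau_s}\eta_{si}
=\sum_s\frac{\pi_s}{\sqrt{a_s}}\,\frac1{\sqrt{C_s}}\sum_{i\le C_s}\eta_{si}+o_P(1)
\xrightarrow{d}N(0,\xi^2),
\]
by the ordinary central limit theorem in the $S$ independent strata.

\emph{The remainder.} Put $D_s(x)=\sum_{i\le\tau_s}\{F_{si}(x)-F_s(x)\}$, so that
$\hF_\tau-F=\sum_s\pi_sD_s/\tau_s$. As $0\le F_{s1}(x)\le1$, its variance is at most
$1-F_s(x)$. Apply \eqref{wald} with $r=0$ for each $x\ge0$, and integrate:
\[
E\int D_s^2\,dx\le E\tau_s\int_0^\infty(1-F_s)\,dx=E\tau_s\,EY_{s1}=O(C).
\]
By convexity,
$\int(\hF_\tau-F)^2dx\le\sum_s\pi_s\tau_s^{-2}\int D_s^2\,dx=O_P(1/C)$.

Finally, $\hmu_\tau\to\mu$ and $V_\tau\to\xi$ a.s.\ by Lemma~\ref{L2}. Lemma~\ref{L1}
and Slutsky's theorem now give
\[
\frac{\sqrt\tau\,(\hG_\tau-G_X)}{V_\tau}\xrightarrow{d}N(0,1),
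\]
which proves the theorem. The same argument with the constant $\tau=C$ gives
$\sqrt n(\hG_n-G_X)\xrightarrow{d}N(0,\xi^2)$, as stated in Section~\ref{S2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{Anscombe}
Anscombe, F.J., 1952. Large-sample theory of sequential estimation.
\emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

\bibitem[Bhattacharya(2007)]{Bh}
Bhattacharya, D., 2007. Inference on inequality from household survey data.
\emph{J. Econometrics} 137, 674--707.

\bibitem[Binder and Kovacevic(1995)]{BK}
Binder, D.A., Kovacevic, M.S., 1995. Estimating some measures of income inequality
from survey data: an application of the estimating equations approach.
\emph{Survey Methodology} 21, 137--145.

\bibitem[Boos(1979)]{Boos}
Boos, D.D., 1979. A differential for $L$-statistics.
\emph{Ann. Statist.} 7, 955--959.

\bibitem[Chattopadhyay and De(2016)]{CD}
Chattopadhyay, B., De, S.K., 2016. Estimation of Gini index within pre-specified
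error bound. \emph{Econometrics} 4, 30. Preprint: arXiv:1503.08156.

\bibitem[Chow and Robbins(1965)]{CR}
Chow, Y.S., Robbins, H., 1965. On the asymptotic theory of fixed-width sequential
confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

\bibitem[Chow et al.(1965)]{CRT}
Chow, Y.S., Robbins, H., Teicher, H., 1965. Moments of randomly stopped sums.
\emph{Ann. Math. Statist.} 36, 789--799.

\bibitem[Darku et al.(2020)]{Darku}
Darku, F.B., Konietschke, F., Chattopadhyay, B., 2020. Gini index estimation within
pre-specified error bound: application to Indian household survey data.
\emph{Econometrics} 8, 26.

\bibitem[Dorfman(1979)]{Dorfman}
Dorfman, R., 1979. A formula for the Gini coefficient.
\emph{Rev. Econom. Statist.} 61, 146--149.

\bibitem[Hsu and Robbins(1947)]{HR}
Hsu, P.L., Robbins, H., 1947. Complete convergence and the law of large numbers.
\emph{Proc. Natl. Acad. Sci. USA} 33, 25--31.

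\bibitem[Maurer(2003)]{Maurer}
Maurer, A., 2003. A bound on the deviation probability for sums of non-negative
random variables. \emph{J. Inequal. Pure Appl. Math.} 4, Article 15.

\bibitem[R\'enyi(1957)]{Renyi}
R\'enyi, A., 1957. On the asymptotic distribution of the sum of a random number of
independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} 8, 193--199.

\bibitem[Shivam et al.(2026)]{SCH}
Shivam, Chattopadhyay, B., Hazra, N.K., 2026. Asymptotically optimal sequential
confidence interval for the Gini index under complex household survey design with
sub-stratification. arXiv:2602.21579.

\bibitem[Sproule(1985)]{Sproule}
Sproule, R.N., 1985. Sequential nonparametric fixed-width confidence intervals for
$U$-statistics. \emph{Ann. Statist.} 13, 228--235.

\bibitem[Sz\'ekely and Rizzo(2013)]{SR}
Sz\'ekely, G.J., Rizzo, M.L., 2013. Energy statistics: a class of statistics based on
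distances. \emph{J. Statist. Plann. Inference} 143, 1249--1272.

\end{thebibliography}
\end{document}
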